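\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\CR}{\textsc{cr}}
\begin{document}

\title{The Limits of Finite Lookahead for Energy Minimization Under a Peak Age of Information Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a node that receives packets of $W$ bits at arbitrary times and must keep the age of information at a monitor below $D$ over a known horizon. It chooses which packets to send and at what speed $s$, and pays power $P(s)$. Saurav and Vaze showed that the competitive ratio of causal policies is exponential in $\alpha$ for $P(s)=s^\alpha$, and in $W/D$ for $P(s)=2^s-1$. We ask how much of this loss remains when the node sees all generation times $LD$ ahead. For every fixed $L$, the ratio of any policy, even a randomized one, is $\Omega((6/5)^\alpha)$ in the first case, and at least $2^{(\sqrt2-1)W/D}$ divided by a polynomial in $W/D$ in the second. We give a deterministic policy that attains both exponential rates once $L\ge500$. We also consider inputs that can be served offline under a speed limit $s^{\max}\in[2W/D,3W/D)$. No finite lookahead lets the node serve all of them under the same limit. For large enough $L$, the harmonic mean of $s^{\max}$ and $3W/D$ is a sufficient limit, and it is the least one when $s^{\max}=2W/D$ or $s^{\max}\ge 2.4W/D$.
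\end{abstract}

\section{Introduction}

A remote controller is safe only while its picture of the plant is recent. The \emph{age of information} (AoI) \cite{kaul} measures this: it is the time since the newest packet held by the monitor was generated. A hard bound on the AoI forces the sender to transmit often, and sometimes fast. Since power is convex in speed, this can be expensive.

Saurav and Vaze \cite{sv} posed the resulting online problem. Packets of $W$ bits appear at arbitrary times. A node selects some of them, and their transmission speeds, so that the AoI stays below $D$ at the least energy. They showed that every causal policy can be forced to spend exponentially more than the offline optimum.

A natural remedy is advance notice, since sampling instants are often fixed by a task scheduler before the data exist. Each packet matters for at most $D$ time units, so one might expect notice of many times $D$ to remove almost all of the exponential loss. This is true in classical deadline scheduling (Remark~\ref{rem:deadline}). We show that it is false under an AoI constraint, and we find the exact exponential rate that remains.

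The cause is the freedom to choose packets. An input can contain two interleaved subsequences, each cheap to follow, such that passing from either to the other is expensive. They can run side by side for longer than any lookahead, and then one of them can stop.

\subsection{Prior Work}

\paragraph{Peak AoI constraint}
The closest work is \cite{sv}. Write $\hat s=W/D$. For $P(s)=s^\alpha$, it places the best causal competitive ratio between $0.13\cdot1.07^\alpha$ and $2\cdot3^\alpha+1$. For $P(s)=2^s-1$, its bounds are $0.13\cdot2^{0.14\hat s}$ and $O(2^{2\hat s})$. Under a speed limit of at least $3\hat s$, its greedy policy serves every input that can be served offline. Under a limit in $[2\hat s,3\hat s)$, no causal policy does. That proof uses two incompatible continuations of a common prefix, and our two-track inputs build on this idea.

\paragraph{Deadline scheduling}
Speed scaling in which every job must be completed goes back to \cite{yds,bkp}, and has been studied with predictions in \cite{bamas,antoniadis}. An $\Omega((6/5)^\alpha)$ lower bound appears in \cite{bamas} for that problem without predictions. It shares our constant but is a different phenomenon, since it does not survive a long lookahead (Remark~\ref{rem:deadline}).

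\paragraph{Finite lookahead}
Lookahead brings the cost close to the offline optimum in load balancing \cite{lin} and in batching with Poisson arrivals \cite{christou}. In the other direction, \cite{albers} extends lower bounds for data-center provisioning to every finite window by slowing the input down. That device is unavailable here, because $D$ fixes the time scale. We know of no earlier study of lookahead in the model of \cite{sv}.

\subsection{Our Contributions}

Throughout, packets have equal size, the horizon is known, and the lookahead is $LD$.

1) For every $L\ge0$, every deterministic or randomized policy $\pi$ has competitive ratio
\[
\CR_\pi\ge\frac{(6/5)^{\alpha-1}}{4(L+5)}\ \text{ if }P(s)=s^\alpha,\qquad
\CR_\pi\ge\frac{2^{(\sqrt2-1)\hat s}}{24(L+3)^2(\hat s+1)^2}\ \text{ if }P(s)=2^s-1
\]
(Theorems~\ref{thm:poly} and~\ref{thm:shannon}). This raises the base $1.07$ and the exponent $0.14$ of \cite{sv} to $1.2$ and $0.414\ldots$, for a much larger class of policies. In particular, a constant ratio requires exponentially long lookahead.

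2) For $L\ge500$, a deterministic policy has ratio $O((6/5)^\alpha)$ and $O(2^{(\sqrt2-1)\hat s})$, respectively, with absolute constants (Theorem~\ref{thm:upper}). Both rates are therefore exact for every fixed $L\ge500$.

3) Suppose the input can be served offline at speed $s\hat s$, where $2\le s<3$. No finite lookahead guarantees feasibility at that speed. Speed $\frac{6s}{s+3}\hat s$ suffices when $L\ge400/(3-s)$. If $s=2$ or $s\ge12/5$, no smaller speed suffices for any $L$ (Theorem~\ref{thm:peak}).

The constants in the upper bounds are large and have not been optimized. We do not claim tightness for short lookahead, or in the dependence on $L$.

\section{System Model}

We use the model of \cite{sv}. An input consists of a horizon $T$, an initial AoI $\Delta(0)\in[0,D)$, and a finite set $\sigma\subset[0,T]$ of generation times. We identify a packet with its generation time. The node sends one packet at a time, at a speed $s(t)$ of its choice. A packet that is interrupted in favor of another is discarded.

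The AoI is $\Delta(t)=t-\mu(t)$, where $\mu(t)$ is the newest packet delivered by time $t$, and $\mu(0)=-\Delta(0)$. A schedule is \emph{feasible} if $\Delta(t)<D$ on $[0,T]$. A delivery at time $t$ counts at time $t$, so it may occur just as the AoI would reach $D$. The energy is $\int_0^TP(s(t))\,dt$, where $P$ is convex and increasing and $P(0)=0$. We consider only inputs that have a feasible schedule, and write $E^\star$ for the infimum of the energy of such schedules.

\begin{definition}
An \emph{$L$-lookahead policy} knows $W,D,P,T$ and $\Delta(0)$, and at time $t$ it knows $\sigma\cap[0,t+LD]$. It may be randomized, but must be feasible with probability one. Its \emph{competitive ratio} $\CR_\pi$ is the least $R$ such that its expected energy is at most $RE^\star$ on every input.
\end{definition}

\subsection{Energy per Packet}

From now on, time is measured in units of $D$ and speed in units of $\hat s$. One packet sent at constant speed $s$ then costs $e(s)=P(\hat ss)/s$, which is nondecreasing in $s$. For $P(s)=s^\alpha$ with $\alpha>1$, we have $e(\rho s)=\rho^{\alpha-1}e(s)$. For $P(s)=2^s-1$ and $x\ge0$,
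\begin{equation}\label{eq:e}
\frac{s}{s+x}\,2^{\hat sx}\le\frac{e(s+x)}{e(s)}\le2^{\hat sx}.
\end{equation}
The left inequality is immediate, and the right one follows from $e(s)=\ln2\int_0^{\hat s}2^{us}du$.

Call a packet \emph{useful} if its delivery increases $\mu$. Let $g_1<g_2<\cdots$ be the useful packets, and put $g_0=-\Delta(0)$. Feasibility means that each $g_j$ is delivered by time $g_{j-1}+1$, and that the last term of the sequence exceeds $T-1$.

\begin{lemma}\label{lem:window}
In a feasible schedule, let $1\le i\le j$ and $v=(j-i+1)/(g_{j-1}+1-g_i)$. Then the peak speed is at least $v$, and the energy is at least $e(v)$.
\end{lemma}
\begin{IEEEproof}
The packets $g_i,\dots,g_j$ are all sent within $[g_i,g_{j-1}+1]$. By Jensen's inequality they cost at least $(j-i+1)e(v)$.
\end{IEEEproof}

\subsection{Schedules as Paths}

Let $\lambda(t)=\max(\sigma\cap[0,t])$, with $\max\emptyset=-\infty$.

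\begin{definition}
A \emph{path of speed $s$} is a finite sequence of times $p_0,p_1,\dots$ in $[0,T]$ with
\begin{equation}\label{eq:step}
p_i+1/s\le p_{i+1}\le\lambda(p_i)+1-1/s .
\end{equation}
A path may also begin at the initial state, denoted by $\circ$. Its first step must then satisfy $0\le p_1\le g_0+1-1/s$.
\end{definition}

A path of speed $s$ is also a path of every larger speed. Any step \eqref{eq:step} is shorter than $1$ and forces $s\ge2$. Paths of a given speed have boundedly many steps, and $\lambda$ is upper semicontinuous. Hence the pairs of times joined by such paths form a compact set. For the same reasons, the least speeds used below are attained.

A path from $\circ$, whose steps may have different speeds, is \emph{executed} as follows. At time $p_i$, send packet $\lambda(p_i)$, unless it is already stale, at the larger of the speeds of the two adjacent steps. The transmission ends by $p_{i+1}$ and meets the current deadline. A step of speed $s$ accounts for at most $2e(s)$ energy.

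Conversely, for our two power functions $e$ is unbounded, so an optimal offline schedule $\pi^\star$ exists. We may assume that it sends only useful packets, the $i$th from time $r_i$ at a constant speed $v_i$. Then $E^\star=\sum_ie(v_i)$, and $\circ,r_1,r_2,\dots$ is a path that ends after $T-1$. Its step into $r_i$ has speed $\max\{v_{i-1},v_i\}$, where $v_0=0$.

\begin{lemma}\label{lem:short}
Among the paths of speed $s$ between two times, one with the fewest steps satisfies $p_{i+3}>p_i+1/2$.
\end{lemma}
\begin{IEEEproof}
No point can be omitted, so $p_{i+2}>\lambda(p_i)+1-1/s$. By \eqref{eq:step}, this gives $\lambda(p_{i+1})>\lambda(p_i)$, and hence $\lambda(p_{i+1})>p_i$. Thus $p_{i+3}>\lambda(p_{i+1})+1-1/s>p_i+1/2$.
\end{IEEEproof}

\section{Limitations of a Lookahead Policy}

Let $0=z_0<z_1<\cdots$ tend to infinity. Call its even-indexed and odd-indexed subsequences \emph{tracks}. For $\chi\in\{0,1\}$, consider the input with $\Delta(0)=1/4$, $T=L+5$, and
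\begin{equation}\label{eq:tracks}
\sigma_\chi=\{z_j:z_j\le L+2\}\cup\{z_j:z_j\le T,\ j\equiv\chi\ (\mathrm{mod}\ 2)\}.
\end{equation}

\begin{lemma}\label{lem:tracks}
Let an $L$-lookahead policy be feasible on both inputs. On one of them, with probability at least $1/2$, there is an $i\ge2$ such that $g_i$ and $g_{i+1}$ lie on different tracks and $g_{i+3}$ exists.
\end{lemma}
\begin{IEEEproof}
Packet $g_2$ is delivered by time $2$, up to which the inputs look the same. So for some $\chi$, it lies off track $\chi$ with probability at least $1/2$. On $\sigma_\chi$, the first useful packet after $L+2$ lies on track $\chi$ and is at most $L+3$. The track therefore changes at some $i\ge2$ with $g_{i+1}\le L+3$. Then $g_{i+2}\le T-1$, so $g_{i+3}$ exists.
\end{IEEEproof}

\begin{theorem}\label{thm:poly}
For every $P$ and $L\ge0$, every $L$-lookahead policy $\pi$ satisfies
\[
\CR_\pi\ge\frac{1}{4(L+5)}\cdot\frac{e(12/5)}{e(2)} .
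\]
For $P(s)=s^\alpha$, the last factor is $(6/5)^{\alpha-1}$.
\end{theorem}
\begin{IEEEproof}
Take $z_j=j/4$. Sending each packet of track $\chi$ on generation, at speed $2$, is feasible. Hence $E^\star\le2Te(2)$.

At a change of track, $g_{i+1}-g_i$ either equals $1/4$ or is at least $3/4$. In the first case, Lemma~\ref{lem:window} applies to $g_i,g_{i+1},g_{i+2}$ with $v=12/5$. In the second, it applies to $g_{i+1}$ alone with $v\ge4$. By Lemma~\ref{lem:tracks}, the expected energy on one of the inputs is at least $e(12/5)/2$.
\end{IEEEproof}

For $P(s)=2^s-1$, Theorem~\ref{thm:poly} gives the exponent $2/5$. A different input gives the slightly larger exponent $\gamma=\sqrt2-1$, which turns out to be the true one.

\begin{theorem}\label{thm:shannon}
For $P(s)=2^s-1$ and every $L\ge0$, every $L$-lookahead policy $\pi$ satisfies
\[
\CR_\pi\ge\frac{2^{\gamma\hat s}}{24(L+3)^2(\hat s+1)^2}.
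\]
\end{theorem}
\begin{IEEEproof}[Proof Sketch]
The node starts on a track whose required speed rises slowly from $2$ to $2+\gamma$. A second track can be entered at any moment, but only at a speed $\gamma$ above the current requirement. Entering early is costly, because the input may then become easy. In the end the first track stops, and the node must enter at speed $2+2\gamma$. The offline schedule entered at the outset, at speed $2+\gamma$. The full proof is in Appendix~\ref{app:shannon}.
\end{IEEEproof}

\begin{remark}\label{rem:deadline}
These bounds rely on packet selection. Suppose instead that every job must be completed within a window of length at most $1$, and that $P(s)=s^\alpha$. The averaging idea of \cite{lin} then applies. Let $s_u(\cdot)$ be the optimal speed profile for the jobs released in $[u,u+L)$. Serve the earliest deadline first at speed $L^{-1}\int_{t-L-1}^ts_u(t)\,du$. Every interval receives enough capacity for the jobs whose windows it contains, so this is feasible. The energies of the profiles $s_u$ integrate to at most $LE^\star$. By H\"older's inequality, the ratio is at most $(1+1/L)^{\alpha-1}$, whose base tends to $1$.
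\end{remark}

\section{A Hub Policy $\pi^h$}

The policy does not try to guess which cheap path will survive. It moves to a point, called a hub, from which it can join any of them at a modest extra speed. Define
\[
f(s)=\frac{6s}{s+3},\qquad\Lambda(s)=\frac{6s}{3-s}+15\quad(2\le s<3).
\]
Thus $f(s)$ is the harmonic mean of $s$ and $3$. Fix a threshold $\bar s\in[2,3)$, and call a path of speed $\bar s$ \emph{cheap}. Put
\[
K=6\Lambda(\bar s),\qquad N=\lfloor(T-1)/K\rfloor,\qquad J_0=\{\circ\},\qquad J_k=[kK,kK+1]\quad(1\le k\le N).
\]
No path can skip a set $J_k$, since its steps are shorter than $1$. For $S\subseteq J_k$, let $\Phi(S)$ be the set of points of $J_{k+1}$ reachable from $S$ by cheap paths. It is compact if $S$ is. For $1\le k<N$, let $s_k\ge2$ be the least speed of a path from $J_{k-1}$ to $J_{k+1}$.

\begin{definition}\label{def:hub}
Let $S\subseteq\Phi(J_{k-1})$ be compact, with $\Phi(S)\ne\emptyset$. A \emph{hub} of $S$ is a point $u\in S$ such that $\Phi(\{u\})\neq\emptyset$ and every point of $\Phi(S)$ can be reached from $u$ at speed $\max\{\bar s,f(s_k)\}$.
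\end{definition}

Proposition~\ref{prop:hub} will show that hubs exist. The policy is Algorithm~\ref{alg}. Its restarts resemble the phases of marking algorithms for paging \cite{fiat}: each restart after the first certifies that the offline optimum has used a high speed.

\begin{algorithm}
\caption{Hub policy $\pi^h$ with threshold $\bar s$.}\label{alg}
\begin{algorithmic}
\STATE If $N\le1$, run $\pi^\star$ and stop. Otherwise set $u_0=\circ$ and $S_1=\emptyset$.
\FOR{$k=1,\dots,N$, at time $(k-1)K$}
\IF{$k<N$}
\STATE If $\Phi(S_k)=\emptyset$, call $k$ a \emph{restart} and replace $S_k$ by $\Phi(J_{k-1})$.
\STATE Set $S_{k+1}=\Phi(S_k)$. If $S_{k+1}\ne\emptyset$, let $u_k$ be a hub of $S_k$. Otherwise let $u_k\in J_k$ lie on a path of speed $s_k$ from $J_{k-1}$ to $J_{k+1}$.
\ELSE
\STATE Let $u_N\in J_N$ lie on the path of $\pi^\star$. Call $N$ a \emph{restart} if $u_N\notin S_N$.
\ENDIF
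\STATE Go from $u_{k-1}$ to $u_k$ by a path of the least possible speed $w_k$, with the fewest steps.
\ENDFOR
\STATE From $u_N$ onward, copy $\pi^\star$, raising the speed at $u_N$ to $w_N$ if it is lower.
\end{algorithmic}
\end{algorithm}

Stage $k$ reads the input only up to time $(k+1)K+1$. For $k=N$, or when $N\le 1$, the whole input is visible and $\pi^\star$ is known. Thus lookahead $2K+1$ suffices.

\begin{theorem}\label{thm:upper}
Let $L\ge500$ and $C=24000$.
\begin{enumerate}
\item For $P(s)=s^\alpha$ with $\alpha>1$, the threshold $\bar s=12/5$ gives $\CR_{\pi^h}\le C(6/5)^{\alpha-1}$.
\item For $P(s)=2^s-1$, the threshold $\bar s=1+\sqrt2$ gives $\CR_{\pi^h}\le C\,2^{\gamma\hat s}$.
\end{enumerate}
\end{theorem}

The proof rests on two ways of passing from one path to another, which we develop next.

\section{Properties of Paths}

A path \emph{crosses} $[t,t']$ if it starts in $[t,t+1]$ and ends in $[t',t'+1]$. The first lemma passes between two paths in a prescribed direction.

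\begin{lemma}\label{lem:join}
Let $x$ and $y$ be paths of speed $s$ that cross the same interval, of length at least $20$. Then the last point of $x$ can be reached from the first point of $y$ at speed
\[
\phi(s)=\max\Big\{\frac{4s}{s+1},\ s+\frac25\Big\}.
\]
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:join}.
\end{IEEEproof}

If either direction is acceptable, the speed $f(s)$ is enough. Fix $s\in[2,3)$. Write $y\Rightarrow z$ if a path of speed $f(s)$ leads from the first point of $y$ to the last point of $z$. Call $y$ and $z$ \emph{comparable} if $y\Rightarrow z$ or $z\Rightarrow y$.

\begin{lemma}\label{lem:compare}
Let $x$ have speed $s\in[2,3)$, let $y$ and $z$ have speed $f(s)$, and let all three cross the same interval, of length at least $\Lambda(s)$.
\begin{enumerate}
\item[(i)] The paths $x$ and $y$ are comparable.
\item[(ii)] If $x\not\Rightarrow y$ and $x\not\Rightarrow z$, then $y$ and $z$ are comparable.
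\item[(iii)] If $y\not\Rightarrow x$ and $z\not\Rightarrow x$, then $y$ and $z$ are comparable.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:compare}.
\end{IEEEproof}

\begin{proposition}\label{prop:hub}
Every set $S$ as in Definition~\ref{def:hub} has a hub.
\end{proposition}
\begin{IEEEproof}
The hypotheses give $s_k\le\bar s$. Since $f$ is increasing and continuous and $f(\bar s)>\bar s$, there is an $s\in[s_k,\bar s]$ with $f(s)=\max\{\bar s,f(s_k)\}$. Some path $x$ of speed $s$ crosses $[kK,(k+1)K]$. Also, $K\ge6\Lambda(s)$, and cheap paths have speed $f(s)$.

We first show that any two cheap paths $y,z$ crossing one half of this interval are comparable. Divide that half into thirds, cut $x,y,z$ accordingly, and let $\Rightarrow_1,\Rightarrow_2,\Rightarrow_3$ be the relations on the pieces. Suppose $y$ and $z$ are incomparable. Then they are incomparable on each third. By (iii), we may assume $y\Rightarrow_1x$. This forces $x\not\Rightarrow_2z$ and $x\not\Rightarrow_3z$. By (i), $z\Rightarrow_2x$, which forces $x\not\Rightarrow_3y$. Now (ii) fails on the last third.

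Next, every finite nonempty family of cheap paths crossing the whole interval has a member $y$ with $y\Rightarrow z$ for all members $z$. This is a two-round form of Landau's theorem on kings in tournaments \cite{landau}; see \cite{afek} for kings in time-varying tournaments. We include the argument for completeness.

If there is no such member, choose members $y^0,y^1,\dots$ with $y^i\not\Rightarrow y^{i+1}$. Let $\Rightarrow'$ and $\Rightarrow''$ be the relations on the two halves. Both are reflexive and total. We claim that neither $y^i\Rightarrow'y^j$ nor $y^i\Rightarrow''y^j$ holds for $i<j$. This is clear for $j=i+1$. For larger $j-i$, induction and totality give $y^{j-1}\Rightarrow'y^i$ and $y^j\Rightarrow''y^{i+1}$. Then $y^i\Rightarrow''y^j$ would give $y^{j-1}\Rightarrow y^j$, and $y^i\Rightarrow'y^j$ would give $y^i\Rightarrow y^{i+1}$. This proves the claim. The $y^i$ are therefore distinct, contradicting finiteness.

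Finally, for $v\in\Phi(S)$, let $U_v$ be the set of $u\in S$ that satisfy $\Phi(\{u\})\ne\emptyset$ and reach $v$ at speed $f(s)$. These sets are compact. Any finitely many of them intersect, by the preceding claim applied to one cheap path from $S$ to each $v$. So they have a common point, which is a hub.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:upper}}\label{sec:proof}

We may assume $N\ge2$. For $0\le i<j\le N$, let $V(i,j)$ be the largest speed that $\pi^\star$ uses on a packet started in $[iK,jK+1]$. The part of its path from $J_i$ to $J_j$ has speed $V(i,j)$. In particular, $s_k\le V(k-1,k+1)$.

\subsection*{Step 1: Bounds on the Speeds $w_k$}

This step holds for any threshold, and it shows that the paths required by Algorithm~\ref{alg} exist. By construction, $S_k\subseteq\Phi(J_{k-1})$. So for $1\le k<N$, the point $u_k$ lies on a path of speed $\max\{\bar s,s_k\}$ from $J_{k-1}$ to $J_{k+1}$. In particular,
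\begin{equation}\label{eq:w1}
w_1\le\max\{\bar s,V(0,2)\}.
\end{equation}

Suppose $k\ge2$ is not a restart. Then $u_k\in S_k=\Phi(S_{k-1})$, and $u_{k-1}$ is a hub of $S_{k-1}$. Hence
\begin{equation}\label{eq:w2}
w_k\le\max\{\bar s,f(s_{k-1})\},\qquad\text{where }s_{k-1}\le V(k-2,k).
\end{equation}

Suppose $k\ge2$ is a restart, and let $r<k$ be the previous one. Stage $1$ is always a restart, so $r$ exists. Put $V=V(r-1,\min\{k+1,N\})$. At the start of stage $k$, the set $S_k$ contains all points of $J_k$ that are cheaply reachable from $J_{r-1}$. If $V\le\bar s$, the path of $\pi^\star$ would therefore have prevented the restart. So $V>\bar s$. Moreover, $V\ge s_{k-1}$, and $V\ge s_k$ if $k<N$. Thus $u_{k-1}$ starts, and $u_k$ ends, a path of speed $V$ crossing $[(k-1)K,kK]$. By Lemma~\ref{lem:join},
\begin{equation}\label{eq:w3}
w_k\le\phi(V),\qquad\text{where }V>\bar s.
\end{equation}

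\subsection*{Step 2: Charging the Energy}

Let $\Psi(s)=6s/5$ in case 1), and $\Psi(s)=s+\gamma$ in case 2). In both cases $\bar s=\Psi(2)$ and $K\le240$, so lookahead $481$ suffices.

We have $f(s)\le s+2/5\le\Psi(s)$, since $f(s)-s$ decreases from the value $2/5$ at $s=2$. We also have $4s/(s+1)\le\Psi(s)$ for $s\ge\bar s$. In case 1), this holds because $4/(s+1)\le20/17$. In case 2), it holds because
\begin{equation}\label{eq:gamma}
\frac{4s}{s+1}-s\ \text{ is decreasing for $s\ge 2$, and equals $\gamma$ at }s=2+\gamma .
\end{equation}
Hence each of \eqref{eq:w1}--\eqref{eq:w3} gives $w_k\le\Psi(v)$, where $v\ge 2$ is the speed of a packet that $\pi^\star$ starts in the corresponding window. Charge stage $k$ to that packet. Then $e(w_k)\le\rho\,e(v)$, with $\rho=(6/5)^{\alpha-1}$ in case 1), and $\rho=2^{\gamma\hat s}$ in case 2) by \eqref{eq:e}.

A packet is charged at most once through \eqref{eq:w1} and three times through \eqref{eq:w2}. It is charged at most four times through \eqref{eq:w3}. Indeed, the intervals $[r,k]$ between consecutive restarts have integer ends and disjoint interiors, and those charging a given packet all meet one interval of length less than $3$. Thus $\sum_ke(w_k)\le8\rho E^\star$.

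By Lemma~\ref{lem:short}, each stage has at most $6K+9$ steps. The energy of $\pi^h$ is therefore at most
\[
E^\star+2(6K+9)\cdot8\rho E^\star\le24000\,\rho E^\star .
\]
This proves Theorem~\ref{thm:upper}.

\section{Peak Transmit Power Constraint}

A limit on power is a limit on speed. Let $\Sigma(s)$ be the set of inputs that have a feasible schedule of speed at most $s$. Let $v_L(s)$ be the infimum of the speed limits under which some $L$-lookahead policy is feasible on all of $\Sigma(s)$.

\begin{theorem}\label{thm:peak}
Let $2\le s<3$.
\begin{enumerate}
\item For every $L\ge0$, we have $v_L(s)\ge\min\{f(s),10s/9\}>s$, and $v_L(2)\ge f(2)=12/5$.
\item For $L\ge400/(3-s)$, we have $v_L(s)\le f(s)$, with equality if $s=2$ or $s\ge12/5$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
1) The proof of Theorem~\ref{thm:poly} gives $v_L(2)\ge12/5$. For general $s$, put
\[
a=\frac1s,\qquad b=\max\Big\{\frac{3a+1}6,\frac{9a}{10}\Big\},\qquad\eta=\frac{3a-1}2,\qquad\omega=5b-3a .
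\]
Then $1/b=\min\{f(s),10s/9\}$ and $\omega=\max\{(5-3a)/6,\,3a/2\}$. As $1/3<a\le1/2$,
\begin{equation}\label{eq:omega}
2\eta<\frac{3a}2\le\omega\le\frac{1+a}2,\qquad\omega\ge1-b,\qquad0<\eta\le3b-1 .
\end{equation}
In \eqref{eq:tracks}, use packets that come in triples: $z_{3n+l}=n\omega+l\eta$ for $l=0,1,2$.

Each track consists of the groups $\{n\omega,\ n\omega+2\eta,\ (n+1)\omega+\eta\}$ with $n$ of one parity. The odd track begins with the last member of group $n=-1$. Start the three members of a group at $n\omega$, $n\omega+a$ and $n\omega+2a$, at speed $s$. They are available, since $2\eta\le a$ and $\omega+\eta\le2a$. Groups do not overlap, since $3a\le2\omega$. The deadlines are met, since $2a\le1$, $3a=2\eta+1$ and $\omega+a\le\eta+1$. The first delivery is at $a$ or $3a-\omega$, both at most $3/4$. So both inputs lie in $\Sigma(s)$.

Suppose a policy is feasible on both under a limit smaller than $1/b$. By Lemma~\ref{lem:window} and \eqref{eq:omega}, for $j\ge1$ we have $g_{j+1}-g_j<1-b\le\omega$. Consecutive useful packets are thus at most two places apart in $(z_j)$. Likewise, $g_{j+1}-g_j>3b-1\ge\eta$ whenever $g_{j+2}$ exists.

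The change of track in Lemma~\ref{lem:tracks} must therefore go from $g_i=n\omega+2\eta$ to $g_{i+1}=(n+1)\omega$. The same two inequalities force $g_{i-1}=n\omega$ and $g_{i+2}=(n+1)\omega+2\eta$. The five packets $g_{i-1},\dots,g_{i+3}$ are then sent within time $\omega+2\eta+1=5b$, a contradiction.

2) Run Algorithm~\ref{alg} with $\bar s=s$. In place of $\pi^\star$, use any feasible schedule that sends each useful packet at a constant speed of at most $s$. By Step~1 of Section~\ref{sec:proof}, there is no restart after the first, and every $w_k\le f(s)$. The lookahead needed is $12\Lambda(s)+1\le400/(3-s)$. Equality follows from 1), because $f(s)\le10s/9$ for $s\ge12/5$.
\end{IEEEproof}

\section{Conclusion}

For equal-size packets, no fixed lookahead brings the competitive ratio below the rates $(6/5)^\alpha$ and $2^{(\sqrt2-1)W/D}$, and a lookahead of $500D$ attains them. The speed threshold $3W/D$ of \cite{sv} also persists under every finite lookahead. We have not determined the shortest lookahead that attains these rates, or the exact value of $v_L(s)$ for $2<s<12/5$.

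\appendices

\section{Proof of Theorem~\ref{thm:shannon}}\label{app:shannon}

Let $\kappa=\lceil2L\rceil+2$, $m=\kappa\lceil\hat s\rceil$, $T=m+3$ and $\Delta(0)=0$. Put $A_0=0$, and for $1\le i\le m+1$ define
\[
\nu_i=2+\frac{\gamma(i-1)}m,\qquad A_i=A_{i-1}+1-\frac1{\nu_i},\qquad B_i=A_{i-1}+1-\frac1{\nu_i+\gamma}.
\]
Note that $1/\nu_{m+1}=1/(2+\gamma)=\gamma$. The offsets $o_i=B_i-A_i=\gamma/(\nu_i(\nu_i+\gamma))$ are positive and decreasing, and $o_1=1/2-\gamma$.

We use $m+1$ inputs, each truncated at $T$. For $1\le j\le m$, the input $\sigma^j$ contains $A_i$ and $B_i$ for $1\le i\le j$, and the times $A_j+n/2$ for $n\ge1$. The input $\sigma^{m+1}$ contains $A_1,\dots,A_m$, $B_1,\dots,B_{m+1}$, and the times $B_{m+1}+n/2$ for $n\ge1$.

\emph{Offline cost.} On $\sigma^j$ with $j\le m$, skip the packets $B_i$ and send all others on generation at speed $\nu_j$. On $\sigma^{m+1}$, skip the packets $A_i$ and send all others on generation at speed $\nu_{m+1}$. Both schedules are feasible because the gaps between the packets sent, counting from time $0$, lie in $[1/\nu_j,1-1/\nu_j]$. In the second schedule, this follows from $B_1=1-\gamma$ and
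\[
B_{i+1}-B_i=1-1/\nu_{i+1}-(o_i-o_{i+1})\in[\gamma,1-\gamma].
\]
As $\nu_j<3$, we get $E^\star(\sigma^j)\le3Te(\nu_j)$ for all $j\le m+1$.

\emph{Online cost.} Let $\mathcal E_i$ be the event that $B_i$ is useful and all earlier useful packets belong to $\{A_1,\dots,A_m\}$. On $\sigma^{m+1}$, one of $\mathcal E_1,\dots,\mathcal E_{m+1}$ occurs. This is because $A_m\le T-1$, and the packets after $B_{m+1}$ are generated after $A_m+1$. Let $\beta_i$ be the probability of $\mathcal E_i$ on $\sigma^{m+1}$.

On $\mathcal E_i$, the energy is at least $e(\nu_i+\gamma)$. To see this, let $A_l$ be the term preceding $B_i$ in $g_0,g_1,\dots$. If $l<i$, then $B_i$ is sent within time $A_{i-1}+1-B_i=1/(\nu_i+\gamma)$. If $l=i$, then another useful packet follows, as $B_i\le T-1$. Lemma~\ref{lem:window} then applies with $v=3/(1+o_i)$. The inequality $v\ge\nu_i+\gamma$ is equivalent to $4\nu_i/(\nu_i+1)-\nu_i\ge\gamma$, which holds by \eqref{eq:gamma}.

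\emph{Comparison.} Put $j=\min\{i+\kappa,m+1\}$. The event $\mathcal E_i$ is decided by time $A_i+1$. If $j\le m$, then $\sigma^j$ and $\sigma^{m+1}$ agree up to $A_j\ge A_i+\kappa/2\ge A_i+1+L$. So in every case $\mathcal E_i$ has probability $\beta_i$ on $\sigma^j$. Since $0\le\nu_j-\nu_i\le\gamma/\lceil\hat s\rceil$, inequality \eqref{eq:e} gives
\[
\beta_i\le3T\,\CR_\pi\,\frac{e(\nu_j)}{e(\nu_i+\gamma)}
\le3T\,\CR_\pi\Big(1+\frac\gamma2\Big)2^{\gamma-\gamma\hat s}
\le6T\,\CR_\pi\,2^{-\gamma\hat s}.
\]
Summing over $i$ yields $\CR_\pi\ge2^{\gamma\hat s}/(6T^2)$. The theorem follows from $T\le2(L+3)(\hat s+1)$.

\section{Proof of Lemma~\ref{lem:join}}\label{app:join}

Put $a=1/s$ and $b=1/\phi(s)$. Then $4b\le1+a$ and $a-b\ge2ab/5$. Let the interval start at $t$. We first reach a generation time, and then join $x$.

Put $p_j=y_0+jb$ and $\ell_j=\lambda(p_j)$. Call $j$ \emph{empty} if $[p_{j+1},\ell_j+1-b]$ contains no generation time. Suppose $\ell_j=\lambda(y_j)$, as is true for $j=0$. Then $p_{j+1}\le y_{j+1}\le\ell_j+1-b$, so the step from $p_j$ to $p_{j+1}$ has speed $\phi(s)$. If $j$ is also empty, then $\ell_{j+1}=\lambda(y_{j+1})$, and this is the last generation time not exceeding $\ell_j+1-b$.

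The indices $0,\dots,11$ cannot all be empty. Suppose they are.
\begin{itemize}
\item Let $b\ge0.3$. By \eqref{eq:step}, $y_0+12a\le y_{12}\le\ell_{12}+1-2a\le y_0+12b+1-2a$. But $12(a-b)\ge0.432$ and $1-2a\le0.4$.
\item Let $b<0.3$. For $j\le6$ we have $\ell_{j+2}>\ell_{j+1}$, since otherwise $y$ could never pass $\ell_{j+1}+1-b$. Hence $\ell_{j+2}>\ell_j+1-b$. Using $\ell_0\ge y_0-1+2b$, we obtain $y_0+8b\ge\ell_8>y_0+3-2b$, so $b>0.3$.
\end{itemize}
From the first nonempty index we can therefore step to a generation time $w\in[t+b,t+13]$.

Let $x_i$ be the last point of $x$ with $x_i\le w+1-b$. It exists because $x_0\le t+1$, and it has at least two successors. If $x_i\ge w+b$, step from $w$ to $x_i$ and follow $x$. Otherwise
\[
\lambda(w+b)\ge\lambda(x_i)\ge x_{i+1}-1+a>w+a-b .
\]
Use the points $w$, $w+b$, $w'=\max\{w+2b,x_{i+1}\}$ and $x_{i+2}$. The first step is valid because $b\le1/2$. The second is valid because $x_{i+1}\le\lambda(x_i)+1-b$ and $w+2b\le w+a+1-2b$. The third is valid because $\lambda(w')\ge\lambda(x_{i+1})$ and $w+3b\le w+1-b+a<x_{i+2}$. Then follow $x$.

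\section{Proof of Lemma~\ref{lem:compare}}\label{app:compare}

Put $\epsilon=(3-s)/(6s)\in(0,1/12]$, $b=1/f(s)=1/3+\epsilon$, and $c=1-2b$. Then $1/s=b+\epsilon$, $b-c=3\epsilon$, and $b+c=1-b<2/3$.

\subsection{Chains and Switches}

A \emph{chain} is a finite sequence of triples $(h_j,p_j,q_j)$ such that
\begin{gather*}
h_j\le p_j\le q_j\le h_j+c,\qquad h_{j+1}\le h_j+b+c,\\
p_{j+1}=\max\{h_{j+1},p_j+b\},\qquad q_j=\min\{h_j+c,q_{j+1}-b\}.
\end{gather*}
These conditions imply $h_{j+1}\ge h_j+b-c>h_j$. A path $y_0,\dots,y_{m+1}$ of speed $f(s)$ defines a chain through $h_j=\lambda(y_j)$ for $j\le m$, $p_0=y_0$, and $q_m=y_{m+1}-b$. Indeed, induction gives $p_j\le y_j\le q_j$. Here $p_j$ is the earliest start of packet $h_j$, and $q_j$ is the latest start that the rest of the path allows.

A \emph{switch} from a chain $h$ to a chain $h'$ is a pair $(i,j)$ with
\[
h'_j\le h_i+b+c\qquad\text{and}\qquad p_i+b\le q'_j .
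\]
If the chains come from paths $y$ and $y'$, a switch gives $y\Rightarrow y'$. To see this, follow $p_0,\dots,p_i$, then $w_j=\max\{h'_j,p_i+b\}$, then $w_{l+1}=\max\{h'_{l+1},w_l+b\}$, and finish at the last point of $y'$. By induction $h'_l\le w_l\le q'_l\le h'_l+c$, so every step satisfies \eqref{eq:step}. It thus suffices to prove (i)--(iii) with ``there is a switch'' in place of $\Rightarrow$.

Let $h^*,h,h'$ be the chains of $x,y,z$. Since $x$ has speed $s$, we have $h^*_i+(n+1)/s\le x_{i+n+1}\le h^*_{i+n}+1-1/s$. That is,
\begin{equation}\label{eq:ref}
h^*_{i+n}-h^*_i\ge nb-c+(n+2)\epsilon\qquad(n\ge1).
\end{equation}
Remove one unit from each end of the crossed interval to obtain $[\theta,\theta']$, of length at least $1/\epsilon+13$. Each of $h^*,h,h'$ starts at or before $\theta$ and ends at or after $\theta'$. From now on we use only this fact, \eqref{eq:ref}, and the definition of a chain.

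Reversing the order of a chain and replacing $(h,p,q)$ by $(-h-c,-q,-p)$ gives another chain. This operation preserves \eqref{eq:ref} and the length of the common interval, and it reverses the direction of every switch. Hence (iii) follows from (ii).

\subsection{Chains Without a Switch}

Consider any two of the chains, named $h$ and $h'$ for the moment, with no switch from $h$ to $h'$. For $h_i\in[\theta,\theta'-1]$, let $j(i)$ be the last index with $h'_{j(i)}\le h_i+b+c$. Then
\begin{equation}\label{eq:lock}
q'_{j(i)}<p_i+b,\qquad h'_{j(i)+1}>h_i+b+c,\qquad h'_{j(i)}>h_i .
\end{equation}
In this range, $j(i+1)=j(i)+1$. To see this, write $j=j(i)$. If $j(i+1)=j$, both terms in the recursion for $q'_j$ exceed $h_{i+1}+c\ge p_i+b$. If $j(i+1)\ge j+2$, then $q'_{j(i+1)}\ge h'_{j+1}+b>h_i+2b+c\ge p_{i+1}+b$. Both cases contradict \eqref{eq:lock}.

Let $M=\lceil2/(3\epsilon)\rceil$. Since gaps are below $2/3$, at least $2M+11$ terms of $h^*$ lie in $[\theta,\theta'-2]$. Number them so that they include all $h^*_i$ with $|i|\le M+5$. By \eqref{eq:ref},
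\begin{equation}\label{eq:flush}
h^*_{i+M}\ge h^*_i+Mb+c .
\end{equation}
Unroll the recursions $M$ times. By \eqref{eq:flush} the remainder terms can be dropped, so for $|i|\le5$,
\[
p^*_i=\max_{0\le n<M}(h^*_{i-n}+nb),\qquad q^*_i=\min_{0\le n<M}(h^*_{i+n}+c-nb).
\]
Applying \eqref{eq:ref} to these terms gives two cases, valid for $|i|\le5$.

\emph{Case I: $\epsilon\le1/15$.} Here $c\ge3\epsilon$, and so $q^*_i-p^*_i\ge3\epsilon=b-c$.

\emph{Case II: $\epsilon>1/15$.} Every gap of $h^*$ is at least $6\epsilon=2b-2c>b$, and so $p^*_i=h^*_i$ and $q^*_i=h^*_i+c$.

Now suppose there is no switch from $h^*$ to $h$. By \eqref{eq:lock}, we can number $h$ so that
\begin{equation}\label{eq:shadow}
q_i<p^*_i+b,\qquad h_{i+1}>h^*_i+b+c\qquad(|i|\le M+5).
\end{equation}
It follows that
\begin{equation}\label{eq:q}
q_{i+1}>q^*_i+b+c\qquad(|i|\le5).
\end{equation}
Indeed, unroll $q_{i+1}$ $M$ times. Each term $h_{i+1+n}+c-nb$ exceeds $(h^*_{i+n}+c-nb)+b+c\ge q^*_i+b+c$. The remainder $q_{i+1+M}-Mb$ exceeds $h^*_{i+M}+b+c-Mb$, which is at least $q^*_i+b+c$ by \eqref{eq:flush}.

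\subsection{Proof of (ii)}

Both $h$ and $h'$ satisfy \eqref{eq:shadow} and \eqref{eq:q}. By \eqref{eq:q} for $h'$, the pair $(i,i+1)$ is a switch from $h$ to $h'$ whenever $|i|\le5$ and
\begin{equation}\label{eq:crit}
h_i\ge h'_i\qquad\text{and}\qquad p_i\le q^*_i+c .
\end{equation}
By symmetry, assume $h_0\ge h'_0$. In Case I, $p_0<p^*_0+b\le q^*_0+c$, and we are done.

In Case II, we may assume $p_0>h^*_0+2c$. By \eqref{eq:shadow}, both $p_{-1}+b$ and $p'_{-1}+b$ are below $h^*_{-1}+2b\le h^*_0+2c$. Hence $p_0=h_0$ and $p'_0\le p_0$. Since $3c\ge b$, we have $h_0+c>h^*_0+b>q_0$. Therefore $q_1=q_0+b$, and
\[
p_1\le q_1<h^*_0+2b\le h^*_1+2c .
\]
If $h_1\ge h'_1$, then \eqref{eq:crit} holds at $i=1$. Otherwise $h_1<h'_1\le h'_0+b+c$ and $p'_0+b\le p_0+b\le q_1$, so $(0,1)$ is a switch from $h'$ to $h$.

\subsection{Proof of (i)}

Suppose there is no switch between $h^*$ and $h$ in either direction, and number $h$ as in \eqref{eq:shadow}. For $|i|\le M+5$ we have $h^*_i<h_i<h^*_i+1$. So \eqref{eq:lock} also applies from $h$ to $h^*$, with $j(i)=i+d$ for a fixed $d$. From $h^*_{i+d}>h_i>h^*_i$ we get $d\ge1$. From $p^*_i+db\le q^*_{i+d}<p_i+b<p^*_i+2b$ we get $d=1$. Thus
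\begin{equation}\label{eq:back}
q^*_{i+1}<p_i+b,\qquad h^*_{i+2}>h_i+b+c\qquad(|i|\le M+5).
\end{equation}
It follows that
\begin{equation}\label{eq:p}
p_{i-1}<p^*_{i+1}-b-c\qquad(|i|\le4).
\end{equation}
Indeed, unroll $p_{i-1}$ $M$ times. Each term $h_{i-1-n}+nb$ is below $(h^*_{i+1-n}+nb)-b-c$. The remainder $p_{i-1-M}+Mb$ is below $h^*_{i+1-M}+Mb-b$, which is at most $h^*_{i+1}-b-c$ by \eqref{eq:flush}.

In Case I, \eqref{eq:q} and \eqref{eq:shadow} give $q_1-b>q^*_0+c\ge p^*_0+b>q_0$. So $q_0=h_0+c$, and
\[
h_0<p^*_0+3\epsilon\le q^*_0\le q^*_1-b .
\]
By \eqref{eq:p}, also $p_{-1}+b<p^*_1-c\le q^*_1-b$. Hence $p_0<q^*_1-b$, contradicting \eqref{eq:back}.

In Case II, consider the indices $-2,\dots,2$. Inequalities \eqref{eq:shadow} and \eqref{eq:back} read
\begin{equation}\label{eq:two}
q_i<h^*_i+b,\qquad p_i>h^*_{i+1}-3\epsilon .
\end{equation}
Let $\mathcal A=\{i:p_i>h_i\}$ and $\mathcal B=\{i:q_i<h_i+c\}$. Every index lies in $\mathcal A\cup\mathcal B$. Otherwise $h^*_{i+1}-3\epsilon<h_i<h^*_i+3\epsilon$, although the gaps of $h^*$ are at least $6\epsilon$.

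Neither set contains two consecutive indices. If $i,i+1\in\mathcal A$, then \eqref{eq:p} gives $p_{i+1}=p_{i-1}+2b<h^*_{i+1}+3\epsilon\le h^*_{i+2}-3\epsilon$. If $i,i+1\in\mathcal B$, then \eqref{eq:q} gives $q_i=q_{i+2}-2b>h^*_{i+1}+2c-b\ge h^*_i+b$. Both contradict \eqref{eq:two}.

So the indices alternate between $\mathcal A$ and $\mathcal B$. Choose $i\in\{-2,-1\}$ in $\mathcal B$. Then $i+1\notin\mathcal B$, $i+2\notin\mathcal A$ and $i+3\in\mathcal A$. By \eqref{eq:two},
\[
h_{i+1}=q_i+b-c<h^*_i+b+3\epsilon,\qquad h_{i+2}=p_{i+3}-b>h^*_{i+4}-b-3\epsilon .
\]
Since $h_{i+2}\le h_{i+1}+b+c$, we obtain $h^*_{i+4}-h^*_i<3b+c+6\epsilon$. By \eqref{eq:ref}, this difference is at least $4b-c+6\epsilon$. Hence $b<2c$, that is, $\epsilon<1/15$. This contradicts Case II and completes the proof.

\end{document}
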